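# THE COST OF A SHORT HORIZON IN BAYESIAN SEARCH FOR THE MINIMUM OF A WIENER PROCESS

Claude

*Autonomous unpublished manuscript*

The single-step Bayesian method (SSBM) of Zhilinskas [1], now known as expected improvement, is optimal for one test. It was proposed as a substitute for the Bayesian method, which is optimal for the whole budget of tests. The question arises how much is lost by the substitution.

The convergence results for expected improvement [2, 3] and for other searches on a Wiener process [4, 5] do not compare the two methods at equal budgets. For independent function values, the single-step rule secures the fraction $1-1/e$ of the optimal improvement [6]. For a Gaussian process, a numerical example shows that it need not be optimal [7]. Unbounded losses are known when tests have unequal costs [8] and, for every depth of look-ahead, in active search [9]; both constructions use specially chosen priors on finite sets. For a related problem with the Wiener prior, computations found the single-step rule nearly optimal [10]. The worst-case loss in the model of [1] does not appear to have been determined.

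In this article the model of [1] is taken with a known parameter, exact tests and arbitrary earlier observations. A method is judged by its *gain*, the mean decrease of the least observed value. Fix $k>l$, and let $\varepsilon$ be the optimal gain of $l$ tests. As $\varepsilon\to0$, the largest possible gain of $k$ tests is shown to be asymptotic to an explicit multiple of

$$\varepsilon\,(\ln 1/\varepsilon)^{2^{-l}-2^{-k}} .$$

In the worst case, a method that looks $l$ steps ahead loses the factor $(\ln 1/\varepsilon)^{2^{-l}-2^{-k}+o(1)}$ over $k$ tests. Thus no fixed depth guarantees a fixed fraction of the optimal gain. An explicit method that does so for all budgets is constructed, and the stopping rule of [1] is compared with the optimal one. These results concern the gain, not the rate at which the error tends to zero.

## DESCRIPTION OF THE SEARCH METHODS

Let $f(x)$, $0\le x\le1$, be a Wiener process with $f(0)=0$. Values are measured in units of its parameter, so that $\sigma=1$. Expectation is denoted by $M$, the standard normal distribution function by $\Pi$, and its density by $\psi$. The letters $c,C$ denote positive constants, absolute unless stated otherwise.

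A *state* $Z$ is a finite set of test points, including 0 and 1, together with the values found there. The least value is the *record*. The interval between two adjacent points is a *gap* $g=(L,a,b)$, where $L$ is its length and $a,b\ge0$ are the heights of its ends above the record. Given $Z$, the process consists of independent Brownian bridges on the gaps $g_1,\dots,g_n$.

Let $V_k(Z)$ be the largest gain of $k$ sequentially chosen tests. This is the gain of the Bayesian method, and $V_1$ is the maximum of the criterion (3) of [1]. The *$l$-step method* always makes the first test of an optimal strategy for $\min(l,j)$ tests, where $j$ tests remain; ties are resolved arbitrarily. Its gain in $N$ tests is denoted by $G_{l,N}(Z)$. The case $l=1$ is the SSBM.

For one gap, let $B$ be the bridge from $a$ to $b$ on $[0,L]$, and put

$$D=\max(0,-\min B),\qquad H=H(g)=\frac{ab}{L},\qquad \mu=\frac{a+b}{L},\qquad g^y=(L,a+y,b+y).$$

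By the reflection principle, $P\{D>y\}=e^{-2H(g^y)}$ for $y\ge0$. Therefore

$$U=U(g):=MD=\int_0^\infty e^{-2H(g^y)}dy=e^{-2H}\int_0^\infty e^{-2\mu y-2y^2/L}\,dy. \tag{1}$$

Since $L\mu^2\ge4H$, it follows that

$$U\le e^{-2H}\min\Big(\sqrt L,\frac1{2\mu}\Big),\qquad U\sim\frac{e^{-2H}}{2\mu}\quad(H\to\infty). \tag{2}$$

All limits as $H\to\infty$ are uniform in the other parameters of the gap.

Let $v_k(g)\le U(g)$ be the largest gain of $k$ tests confined to $g$. Let $p_k(g)$ be the largest probability that such tests find a negative value of $B$, and put $v_0=p_0=0$. Clearly $V_k(Z)\ge\max_i v_k(g_i)$, with equality for $k=1$.

**LEMMA 1.** For a strategy of $k$ tests, let $P_{ij}$ be the probability that $g_i$ is first tested when $j$ tests remain, the current one included. For every $\theta\ge0$ the gain is at most

$$\theta+\sum_{i,j}P_{ij}\,v_j(g_i^\theta). \tag{3}$$

The probability of lowering the record is at most $\sum_{i,j}P_{ij}\,p_j(g_i)$.

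**Proof.** Let $Y_i\ge0$ be the depth reached by the tests in $g_i$ below the level that lies $\theta$ under the initial record. The record falls by at most $\theta+\sum Y_i$. The time of the first test in $g_i$ is determined by the other bridges. Conditionally on them, the tests in $g_i$ form a strategy of at most $j$ tests for the $i$-th bridge. Hence $MY_i\le\sum_jP_{ij}v_j(g_i^\theta)$. The second assertion follows in the same way. ∎

The row and column sums of $(P_{ij})$ are at most 1. In particular, a strategy whose first test lies in $g$ gains at most

$$v_k(g)+\sum_{j<k}\max_i v_j(g_i). \tag{4}$$

## SEARCH IN A SINGLE GAP

When $H$ is large, a bridge that reaches the record is approximately V-shaped. A test near the vertex is unlikely to lower the record, but it reveals the distance to the vertex, and in effect replaces $H$ by a multiple of $\sqrt H$. The same repeated square root underlies interpolation search [11, 12].

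Suppose that $H>0$ and that a test is made at $t\in(0,L)$. Put

$$s^2=\frac{t(L-t)}L,\qquad z=\frac{B(t)}s,\qquad \alpha=\frac{as}t,\qquad \beta=\frac{bs}{L-t},\qquad u=\beta-\alpha .$$

Then $\alpha\beta=H$, and $z$ is normal with mean $\alpha+\beta\ge2\sqrt H$ and variance 1. The *offset* $u$ takes every real value as $t$ varies. By symmetry it suffices to consider $u\ge0$, in which case

$$\frac H{u+\sqrt H}\le\alpha\le\sqrt H\le\beta. \tag{5}$$

If $z>0$, the new gaps $g_-=(t,a,sz)$ and $g_+=(L-t,sz,b)$ have $H(g_-)=\alpha z$ and $H(g_+)=\beta z$. Completing the square gives

$$\psi(z-\alpha-\beta)e^{-2\alpha z}=e^{-2H}\psi(z-u),\qquad \psi(z-\alpha-\beta)e^{-2\beta z}=e^{-2H}\psi(z+u). \tag{6}$$

The following constants will be needed:

$$\gamma_k=2^{-k},\qquad \kappa_k=\max_{u\ge0}\int_0^\infty z^{-\gamma_k}\psi(z-u)\,dz,\qquad A_1=\frac1{\sqrt{8\pi}},\qquad A_{k+1}=\kappa_kA_k .$$

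For instance, $\kappa_1\approx1.02$.

**LEMMA 2.** Put $q_k(g)=e^{2H}p_k(g)$. Then $q_k(g)\le CH^{-\gamma_k}$ for all $k\ge1$ and $H>0$. For fixed $k$ one has $\limsup_{H\to\infty}H^{\gamma_k}q_k(g)\le A_k$.

**Proof.** Always $q_k\le1$. Also $p_1=\Pi(-2\sqrt H)$, so that $q_1\le A_1H^{-1/2}$.

For $0<\gamma\le1/2$ put

$$I_\gamma=\int_0^\infty\big[\psi(z-u)(\alpha z)^{-\gamma}+\psi(z+u)(\beta z)^{-\gamma}\big]dz .$$

The two normal densities have total mass 1 on $(0,\infty)$, so Jensen's inequality gives $I_\gamma\le I_{1/2}^{2\gamma}$. Further, $\int_0^\infty z^{-1/2}\psi(z\mp u)\,dz\le C(1+u)^{-1/2}$. By (5),

$$I_{1/2}\le CH^{-1/4}\big(H^{-1/2}+(1+u)^{-1}\big)^{1/2}. \tag{7}$$

Thus $I_\gamma\le C_0^{\gamma}H^{-\gamma/2}$ for $H\ge1$, with an absolute constant $C_0\ge1$.

Let $k\ge2$ and $\gamma=\gamma_{k-1}$. Suppose that $q_{k-1}\le b_{k-1}H^{-\gamma}$ for all gaps, where $b_{k-1}\ge2$; one can take $b_1=2$. Consider a strategy with first offset $u$, and let $Q$ be its probability of success multiplied by $e^{2H}$. Lemma 1 and (6) give

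$$Q\le A_1H^{-1/2}+b_{k-1}I_\gamma. \tag{8}$$

If $H^{\gamma_k}\le2$, then $q_k\le2H^{-\gamma_k}$. Otherwise $H>2^{2^k}$, and $H^{-1/2}\le2^{-2^{k-2}}H^{-\gamma_k}$. Hence one can take

$$b_k=C_0^{\gamma_{k-1}}b_{k-1}+2^{-2^{k-2}}.$$

This sequence is bounded, which proves the first assertion.

The second is proved by induction. Take gaps with $H\to\infty$ and strategies whose first offsets converge in $[0,\infty]$. If $u\to\infty$, then $Q=o(H^{-\gamma_k})$ by (7) and (8).

Suppose that $u\to u_0<\infty$, so that $\alpha\sim\beta\sim\sqrt H$. Whichever of $g_\pm$ does not receive the second test receives at most $k-2$ tests. By Lemma 1 and (6),

$$Q\le A_1H^{-1/2}+\int_0^\infty\max\big\{\psi(z-u)q_{k-1}(g_-),\ \psi(z+u)q_{k-1}(g_+)\big\}\,dz+R .$$

Here $R=0$ for $k=2$, and $R\le CI_{\gamma_{k-2}}=O(H^{-\gamma_{k-1}})$ for $k>2$. Multiply by $H^{\gamma_k}$. The integrand is then at most $Cz^{-\gamma}\psi(z-u)$, and its upper limit is at most $A_{k-1}z^{-\gamma}\psi(z-u_0)$. Consequently $\limsup H^{\gamma_k}Q\le A_{k-1}\kappa_{k-1}=A_k$. ∎

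**LEMMA 3.** Put $w_k(g)=2\mu e^{2H}v_k(g)$. For fixed $k$ one has $\liminf_{H\to\infty}H^{\gamma_k}w_k(g)\ge A_k$.

**Proof.** Let $\mu_-$ be the value of $\mu$ for $g_-$. From the definitions,

$$s\mu=\alpha+(1-t/L)u,\qquad s\mu_-=\alpha+(1-t/L)z .$$

A test with $u=0$ has $s\mu=\sqrt H$, and therefore

$$w_1(g)\ge2\sqrt H\,e^{2H}\int_{-\infty}^{-2\sqrt H}\Pi(y)\,dy\sim A_1H^{-1/2}. \tag{9}$$

For $k\ge2$, make a test with offset $u\ge0$ and, if $z>0$, spend the remaining tests in $g_-$. Since $\mu_-/\mu\le1+|z-u|/\alpha$, formula (6) gives

$$w_k(g)\ge\int_0^\infty\frac{\psi(z-u)\,w_{k-1}(g_-)}{1+|z-u|/\alpha}\,dz. \tag{10}$$

Take the $u$ that attains $\kappa_{k-1}$. Then $H(g_-)\sim z\sqrt H$, and the assertion follows by induction and Fatou's lemma. ∎

A lower bound uniform in $k$ is obtained from the following *probe of depth $k$*. Let $r$ be the largest integer in $[1,k]$ with $H\ge16^r$, and let $r=1$ if there is none. The probe starts at stage $r$.

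a) At a stage $i\ge2$ it makes the test with offset $u=4^i$. If $|z-u|\le u/2$, it passes to stage $i-1$ in $g_-$. Otherwise it stops.

b) At stage 1 it makes the best single test in the current gap and stops.

Put $\rho_k(g)=U(g)(1+H)^{-\gamma_k}$.

**LEMMA 4.** The probe gains at least $c\rho_k(g)$. It makes more than $j$ tests with probability at most $10^{-j}$.

**Proof.** Suppose first that $H<16$. Choose $y$ with $H(g^y)=16$. Since $(a+b+2y)^2=(a-b)^2+64L$, the value of $\mu$ for $g^y$ is at most $\mu+8/\sqrt L$. By (9) and (2),

$$v_1(g)\ge v_1(g^y)\ge\frac c{\mu+8/\sqrt L}\ge c'U(g).$$

Next consider a stage $i\ge2$ in a gap with $H\ge16^i=u^2$. By (5), $u/2\le\alpha\le\sqrt H$. If the probe continues, then

$$16^{i-1}\le H(g_-)\le2u\sqrt H .$$

The mean of $z$ is at least $2u$, so it continues with probability at most $\Pi(-u/2)<1/10$. This proves the second assertion.

It will now be shown that the gain from stage $i$, multiplied by $2\mu e^{2H}$, is at least $m_iH^{-\gamma_i}$ whenever $H\ge16^i$. For $i=1$ this holds with some $m_1>0$ by (9). For $i\ge2$, apply the calculation (10) on $|z-u|\le u/2$. There

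$$(1+|z-u|/\alpha)^{-1}\ge1-2|z-u|/u.$$

The right side is negative outside this range, and its integral against $\psi(z-u)$ over the line is at least $1-2/u$. Thus one can take

$$m_i=(1-2\cdot4^{-i})(2\cdot4^i)^{-\gamma_{i-1}}m_{i-1},$$

and $\inf m_i>0$. By (2) the probe gains at least $cUH^{-\gamma_r}$. This suffices if $r=k$. If $r<k$, then $H<16^{r+1}$, so $H^{-\gamma_r}\ge1/16$. ∎

**THEOREM 1.** For all gaps and all $k\ge1$,

$$c\rho_k(g)\le v_k(g)\le C\rho_k(g). \tag{11}$$

For fixed $k$ and $H\to\infty$,

$$v_k(g)\sim A_kU(g)H^{-\gamma_k}. \tag{12}$$

**Proof.** One has $v_k(g)\le\int_0^\infty p_k(g^y)\,dy$ and $H(g^y)\ge H$. The upper bounds therefore follow from (1), Lemma 2 and $v_k\le U$. The lower bounds follow from Lemmas 3 and 4, since $v_k/U\ge w_k$ by (2). ∎

## COMPARISON OF THE METHODS

From now on $T=\frac12\ln(1/\varepsilon)$.

**THEOREM 2.** For fixed $1\le l<k$ and $\varepsilon\to0$,

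$$\sup\{V_k(Z):V_l(Z)\le\varepsilon\}\sim\kappa_l\cdots\kappa_{k-1}\;\varepsilon\,T^{\gamma_l-\gamma_k}.$$

**Proof.** Every gap of such a state has $v_l(g)\le\varepsilon$. Let $l<j\le k$.

- If $H\ge T$, then $v_j\le U\le\varepsilon$ by (2).
- If $H\le\sqrt T$, then $v_j=o(\varepsilon T^{\gamma_l-\gamma_j})$ by (11).
- If $\sqrt T<H<T$, then $v_j\le(A_j/A_l+o(1))\,\varepsilon T^{\gamma_l-\gamma_j}$ by (12).

For $j\le l$ one has $v_j\le\varepsilon$. Substitution in (4) gives the upper bound.

For the lower bound take the state

$$f(0)=0,\qquad f(\varepsilon^4)=f(1)=a>0. \tag{13}$$

Its short gap has $U\le\varepsilon^2$. Fix $0<\eta<1$, and choose $a$ so that the long gap $g$ has $A_lUH^{-\gamma_l}=(1-\eta)\varepsilon$. Then $H\sim T$ by (2). Lemma 1 and (12) give $V_l\le\varepsilon^2+v_l(g)\le\varepsilon$ for small $\varepsilon$, while

$$V_k\ge v_k(g)\sim(1-\eta)(A_k/A_l)\,\varepsilon T^{\gamma_l-\gamma_k}.$$

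It remains to let $\eta\to0$. ∎

In particular, two tests can gain arbitrarily many times as much as the best single test. Increasing returns of this kind are familiar for repeated noisy measurements [13]; here the tests are exact. A method with a short horizon might still collect the larger gain as it proceeds. The next theorem shows that it need not.

**THEOREM 3.** a) Fix $k>l$, and put $\varepsilon=V_l(Z)$. Uniformly over states, as $\varepsilon\to0$,

$$V_k\le(\kappa_l\cdots\kappa_{k-1}+o(1))\,T^{\gamma_l-\gamma_k}\,G_{l,k}.$$

b) For the SSBM, in every state and for every $k$,

$$V_k\le C\big(1+\ln(k/V_1)\big)^{1/2-\gamma_k}\,G_{1,k}.$$

c) For every $l$ there are states with arbitrarily small $\varepsilon=V_l(Z)$ in which, for all $k>l$ and all $N\ge1$,

$$V_k\ge c\,\varepsilon T^{\gamma_l-\gamma_k},\qquad G_{l,N}\le CN\varepsilon(\ln T)^{\gamma_l}.$$

The constants in c) depend only on $l$.

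**Proof.** a) One has $G_{l,l}=V_l$. By induction $G_{l,N}\ge V_l$ for $N>l$, since after its first test the method gains at least $V_l\ge V_{l-1}$ of the new state. Now apply Theorem 2.

b) Put $G=G_{1,k}$ and $\theta=2G$. Arrange the numbers $v_1(g_i^\theta)$ as $d_1\ge d_2\ge\dots$, continued by zeros. By Markov's inequality, with probability at least $1/2$ the record has fallen by at most $\theta$ before step $j\le k$. One of the first $j$ gaps in this order is still untested, so on that event the step gains at least $d_j$. Thus $d_1+\dots+d_k\le2G$.

By (11) and (2), every gap satisfies

$$v_k(g)\le C\big(1+\ln(k/V_1)\big)^{1/2-\gamma_k}v_1(g)+V_1/k;$$

the last term covers the case $H>\ln(k/V_1)$. Apply this to the gaps $g_i^\theta$ in (3), and use $V_1\le G$.

c) A state with $V_l\sim\varepsilon$ will be constructed, which is sufficient. Its record is $f(0)=0$. From left to right it has:

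- a connecting gap of length $\varepsilon^4$;
- $\lceil T\rceil$ equal *decoy* gaps $(L_0,a_0,a_0)$ with $a_0^2/L_0=4\ln T$;
- a second connecting gap of length $\varepsilon^4$;
- a *main* gap $(L,a,a)$ filling the rest of the segment.

At fixed $a_0^2/L_0$, the gain of a decoy is proportional to $\sqrt{L_0}$. Choose $L_0$ so that a decoy has $v_l=\varepsilon$. By (2) and (12), $L_0=\varepsilon^2T^{O(1)}$, and hence $L\to1$. Choose $a$ so that the main gap has $A_lUH^{-\gamma_l}=\varepsilon/2$. For this gap $H\sim T$. Now (4) and (12) give $V_l\sim\varepsilon$, and (11) applied to the main gap gives the lower bound for $V_k$.

Let $E$ be the event that the path stays above $a_0/2$ on all the decoys. The probability of its complement is at most $\lceil T\rceil T^{-2}$. It will be shown that, on $E$, the $l$-step method with $N\le T$ tests makes all of them in the decoys.

Suppose this has been so up to the present step, and let $j\le l$ be the present depth of look-ahead. The record is still 0, every gap inside the decoys has $H\ge\ln T$, and some decoy is untested. Let $m$ be the maximum of $v_j$ over the gaps inside the decoys. The untested decoy shows that $m\ge c\varepsilon(\ln T)^{-1/2}$, so the connecting gaps have $U=o(m)$.

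By (12), $v_j/v_l\sim(A_j/A_l)H^{\gamma_l-\gamma_j}$, where the exponent is nonpositive. Comparison with the untested decoy shows that the main gap has $v_j\le(1/2+o(1))m$. Again by (12), all gaps have $v_i=o(m)$ for $i<j$, uniformly. According to (4), a strategy of $j$ tests that starts outside the decoys gains at most $(1/2+o(1))m$. Since $V_j\ge m$, it is not optimal, and the claim follows.

Thus the main gap is tested only outside $E$, and $E$ is independent of its bridge. At most $N$ decoys are tested. As in Lemma 1,

$$G_{l,N}\le NU(\text{decoy})+2\varepsilon^2+\lceil T\rceil T^{-2}U(\text{main}).$$

Here $U(\text{decoy})\le C\varepsilon(\ln T)^{\gamma_l}$ and $U(\text{main})\le C\varepsilon\sqrt T$. This proves the bound for $N\le T$. For $N>T$ it follows from $G_{l,N}\le\sum_iU(g_i)$. ∎

**COROLLARY.** For fixed $k>l$ the ratio $V_k/G_{l,k}$ is unbounded, and the exponent $2^{-l}-2^{-k}$ in a) cannot be lowered. Moreover, $V_{l+1}/G_{l,N}$ is unbounded for every fixed $N$.

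**Remark.** The bounds a) and c) differ by a factor of order $(\ln T)^{\gamma_l}$. For $l=1$, $k=2$ this factor is removed in Theorem 6. Whether it can be removed in general is left open.

## A METHOD WITH BOUNDED LOSS

The loss can be made bounded without solving the equations of the Bayesian method. For a state $Z$ and a budget $k$ put

$$R_k(\theta)=\max\sum_j\rho_j(g_{i_j}^\theta),$$

where the maximum is over assignments of distinct gaps $g_{i_j}$ to some of the indices $j=1,\dots,k$. This is an ordinary assignment problem with explicit weights. The function $R_k$ is positive, continuous and decreasing. Hence the equation $R_k(\theta)=\theta$ has exactly one root, denoted by $\theta$ in this section.

Fix an optimal assignment for this root, and take as the reference level the initial record less $\theta$. When $j$ tests remain, the method acts as follows.

a) If a probe is in progress, it makes the next test of that probe.

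b) Otherwise it starts the probe of depth $j$ in $g_{i_j}^\theta$. If no gap is assigned to $j$, the test is omitted.

**THEOREM 4.** For every state and every $k$, one has $V_k\le C\theta$, and the method gains at least $c\theta$. It therefore secures an absolute fraction of the gain of the Bayesian method.

**Proof.** A nonnegative matrix with row and column sums at most 1 is a convex combination of matrices of partial assignments. By (3) and (11), $V_k\le\theta+CR_k(\theta)=(1+C)\theta$.

The lower bound uses the threshold argument of prophet inequalities [14]. If the method finds a value below the reference level with probability at least $1/2$, it gains at least $\theta/2$. Suppose the contrary.

Let $E_j$ be the event that, when $j$ tests remain, no such value has been found and no probe is in progress. By Lemma 4,

$$P(E_j)\ge\frac12-\sum_{i\ge1}10^{-i}>\frac13 .$$

Let $Y_j\ge0$ be the depth below the reference level that the probe assigned to $j$ would reach. It depends only on its own bridge, so it is independent of $E_j$. At most one of the variables $1_{E_j}Y_j$ is nonzero. By Lemma 4 the gain is therefore at least

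$$\sum_jP(E_j)\,MY_j\ge cR_k(\theta)=c\theta. \qquad ∎$$

## OPTIMAL STOPPING OF THE SEARCH

In [1] the search is stopped when $V_1<\varepsilon$, the optimal rule for a given cost of a test being set aside as difficult. Let $\Lambda(Z)$ be the supremum, over strategies with a random number $N\ge1$ of tests, of the gain divided by $MN$. If each test costs $\lambda$, stopping is optimal exactly when $\Lambda(Z)\le\lambda$.

**THEOREM 5.** In every state $V_1\le\Lambda\le\max_iU(g_i)$. As $\varepsilon\to0$,

$$\sup\{\Lambda(Z):V_1(Z)\le\varepsilon\}\sim2\varepsilon\sqrt{\pi\ln(1/\varepsilon)} .$$

**Proof.** A single test shows that $\Lambda\ge V_1$. As in Lemma 1, any strategy gains at most

$$\sum_iP\{g_i\text{ is tested}\}\,U(g_i)\le MN\cdot\max_iU(g_i).$$

The three cases in the proof of Theorem 2 show that $v_1(g)\le\varepsilon$ implies $U(g)\le(1+o(1))\varepsilon\sqrt T/A_1$. This is the required upper bound.

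In the states (13) with $l=1$, the long gap has $U\sim(1-\eta)\varepsilon\sqrt T/A_1$. It is therefore enough to gain $(1-o(1))U$ with $MN\to1$ in a symmetric gap with $H\to\infty$. By scaling, take $L=1$ and $a=b=\sqrt H$. Then $U\sim e^{-2H}/(4\sqrt H)$.

Test the midpoint, for which $\alpha=\beta=\sqrt H$. If $z>\sqrt H$, stop. Otherwise test all the points $i/J$, where $J=\lceil H^4\rceil$. Then $MN\le1+J\,\Pi(-\sqrt H)\to1$.

By (2) and (6), the part of $MD$ lost by stopping is at most $2e^{-2H}\Pi(-\sqrt H)=o(U)$. Let $\Delta$ be the largest oscillation of the bridge on a cell of the grid. Since $P\{\Delta>y\}\le CJe^{-cJy^2}$, the part lost through the grid is at most

$$M\{\Delta;\,D>0\}\le e^{-2H}/H+CJe^{-cH^2}=o(U). \qquad ∎$$

Thus, as $\lambda\to0$, the optimal rule continues in some states with $V_1$ as small as $(1+o(1))\lambda/\big(2\sqrt{\pi\ln(1/\lambda)}\big)$, and this threshold cannot be lowered.

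## EXAMPLES

The extremal states above were constructed for the purpose. The SSBM also produces such states by itself.

Let it be applied to a fixed continuous function $f$ with $f(0)=0$. Denote the successive states by $Z_n$, and call the test made in $Z_n$ step $n$. Put $\varphi_n=V_1(Z_n)$, and let $Z(\varepsilon)$ be the first state with $\varphi_n<\varepsilon$. Gains are still computed under the Wiener model. The proof of the convergence theorem in [1] shows that the length of the longest gap tends to zero. In particular, $\varphi_n\to0$.

**THEOREM 6.** a) For every nonconstant continuous $f$, hence for almost every Wiener realization, and for every fixed $k\ge2$,

$$\limsup_{\varepsilon\to0}\frac{V_k(Z(\varepsilon))}{\varepsilon\,T^{1/2-\gamma_k}}=\kappa_1\cdots\kappa_{k-1}.$$

b) If, in addition, $|f(x)-f(y)|\le K|x-y|^{1/2}$ for all $x,y$, then

$$0<\limsup_{n\to\infty}\frac{V_2(Z_n)}{G_{1,2}(Z_n)\,(\ln1/\varphi_n)^{1/4}}<\infty .$$

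**Proof.** The upper bounds follow from Theorems 2 and 3.

Choose a point $x$ that is never tested and has $f(x)>\min f$. Let $g(n)$ be the gap of $Z_n$ containing $x$, and put $e_n=v_1(g(n))\le\varphi_n$. The heights of this gap tend to $f(x)-\min f$, and its length tends to zero. Hence $H\to\infty$, and $\mu$ is of order $H$. By (2) and (12), $H\sim\frac12\ln(1/e_n)$ and

$$V_k(Z_n)\ge v_k(g(n))\sim\kappa_1\cdots\kappa_{k-1}\,e_n\big(\tfrac12\ln1/e_n\big)^{1/2-\gamma_k}. \tag{14}$$

Call a step $m$ *remote* if it tests $g(m)$. There are infinitely many remote steps, and $e_m=\varphi_m$ at each of them. At all other steps $e_{n+1}\le e_n$, because the record does not rise.

a) There are infinitely many remote steps $m$ at which $\varphi_m$ is smaller than at all earlier remote steps. For such an $m$ one has $\varphi_i\ge e_i\ge\varphi_m$ for all $i\le m$. Let $n$ be the first step with $\varphi_n=\varphi_m$. Then $e_n=\varphi_n$, and $Z(\varepsilon)=Z_n$ for all $\varepsilon>\varphi_n$ sufficiently close to $\varphi_n$. Now apply (14).

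b) In this part the constants may depend on $K$. Call a step *near* if it lowers the record or if the tested gap has the record value at one end. The tested gap then has $a,b\le K\sqrt L$, so that $H\le K^2$. By (4) and (11),

$$G_{1,2}(Z_n)\le C\varphi_n\quad\text{at every near step }n. \tag{15}$$

Any gap with $a,b\le K\sqrt L$ has $c\sqrt L\le v_1\le\sqrt L$; the lower bound is given by its midpoint. A test at $t$ gains at most $\sqrt{\min(t,L-t)}$. Hence both gaps created by a near step $n$ have length at least $c^2L$. One of them has the new record value at an end, so its $v_1$ is at least $c^2\varphi_n$. This gap is unchanged until the next near step. Until then, $\varphi_i\ge c^2\varphi_n$.

There are infinitely many near steps, since the longest gap tends to zero. A sufficiently late step cannot be both near and remote. Hence for infinitely many near steps $n$, the next remote step $m$ comes before the next near step. For these $n$,

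$$\varphi_n\ge e_n\ge e_m=\varphi_m\ge c^2\varphi_n .$$

The assertion follows from (14) with $k=2$ and (15). ∎

Part b) applies to the piecewise-linear, piecewise-quadratic and trigonometric functions used in the experiments of [1]. Both parts concern subsequences; no claim is made about a typical step.

## LITERATURE CITED

1. A. G. Zhilinskas, "Single-step Bayesian search method for an extremum of functions of a single variable," Kibernetika, No. 1, 139–144 (1975).
2. E. Vazquez and J. Bect, "Convergence properties of the expected improvement algorithm with fixed mean and covariance functions," J. Statist. Plann. Inference, 140 (2010).
3. A. D. Bull, "Convergence rates of efficient global optimization algorithms," J. Mach. Learn. Res., 12 (2011).
4. J. M. Calvin, M. Hefter, and A. Herzwurm, "Adaptive approximation of the minimum of Brownian motion," J. Complexity, 39 (2017).
5. J.-B. Grill, M. Valko, and R. Munos, "Optimistic optimization of a Brownian," Adv. Neural Inf. Process. Syst., 31 (2018).
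6. A. Asadpour and H. Nazerzadeh, "Maximizing stochastic monotone submodular functions," Management Sci., 62 (2016).
7. D. Ginsbourger and R. Le Riche, "Towards Gaussian process-based optimization with finite time horizon," in: mODa 9 – Advances in Model-Oriented Design and Analysis (2010).
8. R. Astudillo, D. R. Jiang, M. Balandat, E. Bakshy, and P. I. Frazier, "Multi-step budgeted Bayesian optimization with unknown evaluation costs," Adv. Neural Inf. Process. Syst., 34 (2021).
9. R. Garnett, Y. Krishnamurthy, X. Xiong, J. Schneider, and R. Mann, "Bayesian optimal active search and surveying," Proc. 29th Int. Conf. Machine Learning (2012).
10. J. M. Cashore, L. Kumarga, and P. I. Frazier, "Multi-step Bayesian optimization for one-dimensional feasibility determination," preprint (2016).
11. A. C. Yao and F. F. Yao, "The complexity of searching an ordered random table," Proc. 17th Symp. Foundations of Computer Science (1976).
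12. Y. Perl, A. Itai, and H. Avni, "Interpolation search – a log log N search," Comm. ACM, 21 (1978).
13. P. I. Frazier and W. B. Powell, "Paradoxes in learning and the marginal value of information," Decision Analysis, 7 (2010).
14. E. Samuel-Cahn, "Comparison of threshold stop rules and maximum for independent nonnegative random variables," Ann. Probab., 12 (1984).
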